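\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prog}[1]{\texttt{#1}}
\newcommand{\eps}{\varepsilon}

\title{A Universal Adaptive for Programs with Faithful Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptation-based programming, a program delegates decisions to
\emph{adaptives}, which learn from the feedback on their own uses. Bauer,
Erwig, Fern and Pinto gave a convergence theorem for a restricted class of
recursive functions and left the general problem open. We construct one
randomized adaptive whose independent copies converge almost surely to a
globally optimal assignment of actions. The result holds for every program with
finitely many finite-valued adaptives, independent and identically distributed
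inputs, bounded costs, and \emph{faithful} feedback. Whatever the control flow,
feedback is faithful if each adaptive read during a run receives the cost of
that run once, at its end.

The copies share no clock, are given no identities, and know nothing about the
program, although their choices determine how often the others are consulted.
For any prescribed $\beta(t)$ decreasing to zero, their regret can be made
$O(t^{1-\beta(t)})$ almost surely. We also prove that no fixed exponent below
one is attainable on this class of programs.
\end{abstract}

\section{Introduction}

A programmer who cannot tell which of several alternatives is best may prefer
to let the program find out. Consider a sorting routine that chooses a method
for each list length. The method chosen for long lists determines which short
lists occur and how often. The methods chosen for short lists determine which
method is best for long ones. Or consider two libraries that each tune a data
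format, where a change pays off only if both make it. In each case the program
can reach a state that is poor overall and that no single decision can improve.

Adaptation-based programming (ABP), in the form given by Bauer, Erwig, Fern and
Pinto \cite{BEFP}, places a learner called an \emph{adaptive} at each such
decision. An adaptive offers two operations: the program can read its value,
and the program can give it feedback. This interface makes adaptives easy to
combine, but it leaves each of them with very little information. An adaptive
does not see the other decisions, and it does not even notice the runs in which
it is not consulted.

Can learners this isolated optimize the program that contains them? The
convergence theorem of \cite{BEFP} concerns one recursive function whose
contexts descend along the recursion and whose costs are \emph{call-invariant},
meaning that the costs in a context do not depend on how it was reached. Its
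learner is tuned to the smallest gap between actions and is told when lower
contexts have stabilized. Convergence for general programs is left open there.
One could merge all decisions into a single bandit whose arms are complete
assignments, but this gives up the independence of the adaptives.

In this paper we show that the original interface suffices. We assume
throughout that there are finitely many adaptives and actions, that inputs are
independent draws from a fixed distribution, and that costs and feedback are
bounded. Our contributions are the following.

\begin{enumerate}[(1)]
\item
A condition on feedback, called \emph{faithfulness}, that can be met under any
terminating control flow. It also covers the per-call costs of pure recursive
functions with additive costs and descending contexts, without call-invariance.
\item
A \emph{universal adaptive}. In every faithful program, independent copies of
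it almost surely settle on one globally optimal assignment
(Theorem~\ref{thm:main}). A copy knows only its own number of actions.
\item
The price of universality. Any prescribed regret bound of the form
$t^{1-o(1)}$ can be achieved. For faithful programs with $N$ adaptives, no
exponent below $1-1/N$ can be guaranteed (Theorem~\ref{thm:lower}).
\end{enumerate}

The universal adaptive establishes what the interface can do in principle. Its
time to convergence is far too long for practical use.

Section~\ref{sec:model} defines the model and illustrates the main obstacle.
Section~\ref{sec:adaptive} constructs the adaptive, and
Section~\ref{sec:convergence} proves that it converges.
Section~\ref{sec:lower} gives the lower bound. We compare with earlier work in
Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}.

\section{Adaptives and Programs}
\label{sec:model}

\subsection{Defining the Model}

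The two operations of \cite{BEFP} have the following types.
\begin{verbatim}
    value :: a -> Value a
    adapt :: Feedback a -> a -> a
\end{verbatim}
A program contains adaptives $1,\dots,N$. A contextual adaptive counts as one
adaptive per context. The value of adaptive $j$ is an \emph{action} in
$\{0,\dots,K_j-1\}$, where $K_j\ge2$, and feedback is a number in $[0,1]$. The
action is determined by the adaptive's random seed and the feedback it has
received so far. Reading it has no effect on the adaptive. We call each receipt
of feedback a \emph{tick}.

Each \emph{run} of the program draws an input from a fixed distribution,
independently of earlier runs and of the seeds. The input includes any coins
that the program uses. The run reads actions, gives feedback at most $B$ times
in total, and terminates with a \emph{cost} in $[0,1]$. Its behavior is a
function of the input and the actions read. Every read of an adaptive must be
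followed by feedback to that adaptive later in the same run.

A \emph{table} assigns an action to every adaptive. A \emph{profile} $x$
assigns to every adaptive $j$ a distribution $x_j$ on its actions, so tables
are special profiles. Consider a run in which each $j$ shows an independent
draw from $x_j$ at the start and after each of its ticks. Let $U(x)$ be the
expected cost of this run, let $p_j(x)$ be the expected number of ticks of $j$,
and let $f_j(x)$ be the expected sum of the feedback to $j$. A table is
\emph{optimal} if it minimizes $U$ among tables. The \emph{regret} after $t$
runs is their total cost minus $t$ times this minimum.

\subsection{Faithful Feedback}

Feedback has to bear some relation to the objective. We call a program
\emph{faithful} if the following conditions hold for every $j$.
\begin{enumerate}[(F1)]
\item The functions $U$, $p_j$ and $f_j$ are affine in each $x_i$ separately.
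\item Neither $p_j$ nor $U-f_j$ depends on $x_j$.
\end{enumerate}
Condition (F2) says that an adaptive does not control its own rate of ticks,
and that it is charged for all of the cost that it can influence. There are two
principal examples.

\textbf{Whole-run feedback.} Take any terminating program with costs in
$[0,1]$. At the end of each run, give the cost once to every adaptive that was
read. Each adaptive shows a single draw during the run, which gives (F1). The
execution up to the first read of $j$ does not depend on the action of $j$.
Hence neither does the event that $j$ is read, nor the cost when it is not
read. This gives (F2). Here contexts may recur, the order of reads may depend
on earlier actions, and the cost may be any function of the execution.

\textbf{Per-call feedback.} Take a recursive function in which each call reads
the adaptive of its context and, on returning, reports its cost including all
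subcalls. Suppose that costs add up and that contexts strictly descend. Suppose
also that the function is \emph{pure}, in the sense that a call's own cost and
the arguments of its subcalls are determined by its argument and its action.
For a fixed input, the probability of a given stack of calls and actions is
then a product of action probabilities from distinct contexts. This gives (F1).
The products that make up $p_j$ involve only contexts above $j$, and those that
make up $U-f_j$ belong to stacks that avoid $j$. This gives (F2). The arguments
that reach a context may depend arbitrarily on the choices above it, so
call-invariance is not required.

\subsection{What Feedback Hides}
\label{sec:example}

Even if the adaptives could agree to try every table in turn, comparing the
feedback would not identify the best one. Consider the following program with
two binary adaptives and whole-run feedback. It reads one of the two, chosen by
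a fair coin. If the action is $1$, it also reads the other. If the action is
$0$, it reads the other with probability $1/2$. The cost is $1$ if only one
adaptive was read or if the actions differ. Otherwise the cost is $0$ for
actions $(0,0)$, and it is Bernoulli with mean $1/3$ for actions $(1,1)$.

We have $U(0,0)=1/2$ and $U(1,1)=1/3$, so $(1,1)$ is the unique optimum. Under
$(0,0)$, a given adaptive is read alone with probability $1/4$ and together
with the other with probability $1/2$. Its feedback is therefore Bernoulli with
mean $1/3$, exactly as under $(1,1)$. Exchanging the roles of $0$ and $1$ gives
a program with the same feedback distribution for each adaptive under every
table, and with the opposite optimum.

The missing information is the rate $p_j$. An adaptive cannot observe it
directly, because its only measure of time is its own tick count.

\section{The Universal Adaptive}
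\label{sec:adaptive}

The construction rests on three ideas. First, tick counts that differ by
moderate factors have nearly equal logarithms, so the adaptives can follow a
common schedule of rapidly lengthening experiments. Second, an adaptive that
notices a scheduled change by another can compare their two rates. Third, the
adaptives that remain unnoticed can only shift and positively rescale the
objective of those that are noticed. We begin with the last idea.

\subsection{What an Adaptive Can Hear}

An adaptive for which $p_j$ is identically zero is almost surely never read,
and we omit it. For all others, (F1) shows that $p_j$ is positive on
\emph{interior} profiles, those that give every action positive probability. On
such profiles define the mean feedback and the relative rates by
\[
u_j=f_j/p_j,\qquad q_{ij}=p_i/p_j .
\]
We say that one of these rational functions \emph{depends on $i$} if its value
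can be changed by changing $x_i$ alone.

For a fixed listener $j$ we define layers of adaptives. Let $D_0=\{j\}$, and
let $D_1$ contain the other adaptives on which $u_j$ depends. For $k\ge1$, let
$D_{k+1}$ contain the adaptives outside $D_0\cup\dots\cup D_k$ on which
$q_{lj}$ depends for some $l\in D_k$. Let $C(j)$ be the union of the layers.
These will be the adaptives that $j$ can hear. Finally, let $M(j)$ be the
smallest set that contains $j$ and includes $C(l)$ for each of its members $l$.

\begin{lemma}\label{lem:integrate}
Let the program be faithful, let $M=M(j)$, and put $r_l=p_l/p_j$ for $l\in M$.
Then $r_l$ is a product of fewer than $N$ functions $q_{ii'}$ with $i'\in M$
and $i\in C(i')$, and $r_l$ and $u_l$ depend only on members of $M$.

Fix interior profiles $x^0$ of $M$ and $w$ of its complement. For interior
profiles $x$ of $M$, put
\[
\rho(x)=\frac{p_j(x,w)}{p_j(x^0,w)},\qquad
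V(x)=\frac{U(x,w)-U(x^0,w)}{p_j(x^0,w)} .
\]
If $x$ and $x'$ differ only at $l$, then
\begin{equation}\label{eq:integrate}
\rho(x')=\rho(x)\frac{r_l(x)}{r_l(x')},\qquad
V(x')=V(x)+\rho(x)\,r_l(x)\bigl(u_l(x')-u_l(x)\bigr).
\end{equation}
In particular, $V$ does not depend on $w$.
\end{lemma}

\begin{proof}
Every $l\in M$ is reached from $j$ by fewer than $N$ steps from some $i'$ to
some $i\in C(i')$. The ratios $q_{ii'}$ along these steps multiply to $r_l$. By
the definition of the layers, $u_{i'}$ and $q_{ii'}$ depend only on members of
$C(i')\subseteq M$.

By (F2), $p_l=r_lp_j$ has the same value at $(x,w)$ and at $(x',w)$. This is
the first identity. Again by (F2),
\[
U(x',w)-U(x,w)=f_l(x',w)-f_l(x,w)=p_l(x,w)\bigl(u_l(x')-u_l(x)\bigr),
\]
which gives the second. Starting from $\rho(x^0)=1$ and $V(x^0)=0$, the two
identities determine $V$ without reference to $w$.
\end{proof}

Thus the mean feedback and relative rates within $M(j)$ determine the true
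objective on $M(j)$ up to an increasing affine map, whatever interior profile
the other adaptives use. It remains to measure these functions while playing
almost optimally.

\subsection{Epochs and Experiments}

At creation, adaptive $j$ draws a number $\omega_j$ uniformly from $[0,1)$. It
also draws distributions $\xi_j(0),\dots,\xi_j(K_j-1)$ independently and
uniformly from the simplex on its actions. It keeps a \emph{base action} $b_j$,
initially $0$, which changes only between epochs.

The schedule of epochs is deterministic and the same for all copies, but each
copy follows it by its own tick count. An epoch has a starting count $s$ and an
integer \emph{resolution} $m$, from which we define
\[
\delta=s^{-1/(3m^2)},\qquad L=\delta^{-m},\qquad \eps=\delta^{m^2}=s^{-1/3}.
\]
The first epoch has $m=4$ and $s=2^{48}$, so that $\delta=1/2$. Before it
begins, the adaptive draws its actions from $\xi_j(0)$. Tick thresholds that
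are not integers are rounded up.

During an epoch the \emph{name} of $j$ is $\lfloor m\omega_j\rfloor$. Its
\emph{grid points} are the distributions
\[
x_j[v]=(1-\delta)\,e_{b_j}+\delta\,\xi_j(\min\{v,K_j-1\}),
\qquad v=0,\dots,m-1,
\]
where $e_b$ is the point mass at $b$. After every tick it draws its next action
from its current grid point. A \emph{setting} $y\in\{0,\dots,m-1\}^m$ assigns
an index $v$ to each name and so determines a profile. We write $g(y)$ for the
value of a function $g$ at that profile. To \emph{flip} an index is to replace
$0$ by $1$, or any other index by $0$. A flip always changes the grid point.

An epoch consists of $J(m)$ consecutive \emph{experiments}, which are listed in
Section~\ref{sec:phases}. An experiment of \emph{scale} $n$ occupies the tick
counts in $[\eps n,n/\eps)$. The first has $\eps n=s$, and the scale grows by
the factor $\eps^{-2}$ from each experiment to the next. An experiment is
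specified by a setting $y^0$ and a \emph{chain} $(i_1,\dots,i_k)$ of distinct
names, where $0\le k\le m-2$. It proceeds as follows.
\begin{itemize}
\item On entering the experiment, each adaptive adopts its index in $y^0$.
\item An adaptive named $i_h$ flips when its tick count reaches $n_h$. Here
$n_1=(1+z)Ln$ and $n_h=L^hn$ for $2\le h\le k$. The number $z\in[0,1]$ is
chosen by the adaptive named $i_1$.
\item Each adaptive records the sum of its first $\tau_{k+1}=L^{k+1}n$ feedback
values. For a fixed listener we denote this sum by $n_{k+1}$.
\end{itemize}
We write $y^h$ for the setting after the first $h$ flips.

The epoch ends at tick count $\delta^{-1/\kappa(m)}$, where
$\kappa(m)=1/\bigl(m^2(3+2J(m))\bigr)$. To choose the resolutions, fix a
nonincreasing function $\beta:[1,\infty)\to(0,1/3]$ that tends to $0$. When a
new epoch starts at count $s$, the resolution is raised from $m$ to $m+1$ if
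$\beta(\sqrt s)\le\kappa(m+1)$, and is otherwise kept. Thus $m\to\infty$. We
will have $J(m)\ge m^m$, so each new $\delta$ is at most the square of the
previous one, and $\delta$ decreases to $0$.

\subsection{Measuring, Exchanging and Deciding}
\label{sec:phases}

Fix a listener $j$ and an adaptive $i\in D_k$ with $k\ge1$. A \emph{route} for
$i$ is a chain $(i_1,\dots,i_k)$ with $i_1=i$ and $i_h\in D_{k+1-h}$, such that
$g_{h+1}$ depends on $i_h$ for every $h\le k$. Here
\[
g_h=q_{i_hj}\quad(1\le h\le k),\qquad g_{k+1}=u_j .
\]
A route exists by the definition of the layers. In an experiment on a route,
each flip changes the relative speed of the next adaptive, and the last flip
changes the listener's feedback. The listener can therefore work backwards to
estimate its own tick count $\tau_h$ at the $h$th flip, using
\begin{equation}\label{eq:decode}
\tau_{h-1}\approx
\frac{n_h-\tau_h\,g_h(y^{h-1})}{g_h(y^{h-2})-g_h(y^{h-1})},
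\qquad h=k+1,\dots,2 .
\end{equation}
For the first flip it uses
\begin{equation}\label{eq:first}
(1+z)Ln\approx\tau_1\,q_{ij}(y^0).
\end{equation}
If $z$ is known, this measures a relative rate. If the rate is known, it
transmits $z$. The errors in these relations are bounded in
Section~\ref{sec:convergence}. Each epoch has three steps.

\textbf{Measuring.} There is one experiment with $z=0$ for every setting and
every chain. From the empty chains, $j$ estimates $u_j(y)$ as the recorded sum
divided by $Ln$. It judges that a function depends on a name if flipping that
name in the all-zero setting changes the estimate by more than $\delta^m$. This
yields $D_1$. Once it has $D_k$, it chooses a route for each $i\in D_k$ and
estimates $q_{ij}$ at all settings by \eqref{eq:decode} and \eqref{eq:first}.
The functions needed in \eqref{eq:decode} have already been estimated. The new
estimates yield $D_{k+1}$, and the process stops at an empty layer.

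For an action $a$ of $j$, let $\tilde a$ be the mixture that puts weight
$1-\delta$ on $a$ and weight $\delta$ on the uniform distribution. The adaptive
also computes coefficients with
\[
\tilde a=\sum_{v<K_j}\lambda_j(a,v)\,x_j[v],\qquad
\sum_{v<K_j}\lambda_j(a,v)=1 .
\]
Its \emph{report} consists of $K_j$, the names in $C(j)$, the estimates of
$u_j$ and of $q_{ij}$ for $i\in C(j)$, and the coefficients $\lambda_j$.

\textbf{Exchanging.} Each adaptive keeps one slot per name. A slot holds a
presence flag and a report, padded to a length that depends only on $m$. At
first only its own slot is filled. In each of $m$ rounds, every name has a turn
to send all entries of its slots. An entry is clipped to $[-L,L]$ and mapped
affinely to $z\in[0,1]$. It is sent by one experiment, with the all-zero
setting, for every chain that begins with the sender's name. Adaptive $j$
decodes the entries of each $i\in C(j)\setminus\{j\}$ along its route. It
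rounds the integer entries and keeps the first copy of each report that it
receives. The total number $J(m)$ of experiments in these two steps depends
only on $m$.

\textbf{Deciding.} Let $M$ be the set of adaptives whose reports $j$ holds.
Taking $x^0$ from the all-zero setting, $j$ evaluates $V$ on the grid by
\eqref{eq:integrate}, changing one coordinate at a time. For each table $a$ of
$M$ it then evaluates
\begin{equation}\label{eq:extrapolate}
W(a)=\sum_{y}V(y)\prod_{l\in M}\lambda_l(a_l,y_l),
\end{equation}
where each $y_l$ ranges over $0,\dots,K_l-1$. Among the tables whose estimate
is within $\delta^m$ of the smallest, it takes the lexicographically first,
with adaptives ordered by name. Its own entry becomes its new base action.

In early epochs a computation may be undefined, for example because $K_j>m$ or
a divisor is zero. The adaptive then uses $z=0$ and keeps its base action. It
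follows the schedule of flips in all cases.

\section{Convergence and Optimality}
\label{sec:convergence}

Fix a faithful program with an independent copy of the universal adaptive at
every site. We say that a statement holds \emph{in late epochs} if almost
surely it holds in all but finitely many epochs. In late epochs the names are
distinct and ordered like the $\omega_j$, and $m$ exceeds $N+1$ and every
$K_j$. We then identify adaptives with their names.

We call a number \emph{negligible} if its absolute value is at most
$\delta^{m^2-O(m)}$. Constants hidden in exponents depend only on $N$. Other
constant factors can be absorbed in one power of $\delta$, since $\delta\to0$.
A bounded number of arithmetic operations preserves negligible errors, provided
that the operands have size at most $\delta^{-O(m)}$ and the divisors have size
at least $\delta^{O(m)}$. In late epochs the threshold $\delta^m$ is much
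larger than any such error and much smaller than $\delta^{2N+1}$.

The first lemma shows that every dependence is visible everywhere on the grid.

\begin{lemma}\label{lem:generic}
In late epochs, if a function $u_j$ or $q_{lj}$ depends on $i$, then flipping
$i$ in any setting changes its value by at least $\delta^{2N+1}$. Moreover, the
coefficients $\lambda_j$ exist and are $O(1/\delta)$.
\end{lemma}

\begin{proof}
Fix the function, the base actions, and the two choices of grid points. The
change is a fraction whose denominator is a product of two values of $p_j$, and
so is at most $B^2$. By (F1), its numerator is a polynomial in $\delta$ of
degree at most $2N$.

At $\delta=1$ the numerator is a polynomial in the independent uniform points
$\xi$, of which two belong to $i$ and one to each other adaptive. This
polynomial is not identically zero, because the function depends on $i$. Its
value is therefore almost surely nonzero. Hence the numerator is a nonzero
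polynomial in $\delta$, and its absolute value exceeds $B^2\delta^{2N+1}$ for
small $\delta$. Over all epochs there are only finitely many choices of
function, base actions and points $\xi$, which proves the first claim.

The points $\xi_j(v)$ are almost surely a basis of $\mathbb R^{K_j}$. The
coefficients $\lambda_j(a,\cdot)$ are the coordinates of
$(\tilde a-(1-\delta)e_{b_j})/\delta$ in this basis. They sum to one because
the entries of that vector do.
\end{proof}

Next we relate ticks to runs. Let $T_j(t)$ be the number of ticks of $j$ in the
first $t$ runs, and let $S_j(t)$ be the sum of its feedback in those runs. Let
$x(t)$ be the profile in force at the start of run $t$.

\begin{lemma}\label{lem:clocks}
Almost surely, for every $j$,
\[
T_j(t)=\sum_{t'\le t}p_j(x(t'))+O(t^{2/3}),\qquad
S_j(t)=\sum_{t'\le t}f_j(x(t'))+O(t^{2/3}).
\]
\end{lemma}

\begin{proof}
The adaptive makes no use of a drawn action other than to show it, so we may
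regard each draw as made when it is first read. No draw is read in two runs,
since every read is followed by feedback.

Couple run $t$ with a \emph{frozen} run on the same input. The frozen run
shares the draws of the actual run until some adaptive changes its
distribution, and from then on uses independent draws from $x(t)$. Given the
past, its expected number of ticks and expected feedback for $j$ are
$p_j(x(t))$ and $f_j(x(t))$. By Azuma's inequality and the Borel--Cantelli
lemma, a martingale with bounded increments is almost surely $O(t^{2/3})$. This
proves the claim for the frozen runs.

An adaptive changes its distribution at most twice per experiment, and each
experiment at least doubles its tick count. Hence only $O(\log t)$ of the first
$t$ runs differ from their frozen versions. Each contributes an error of at
most $B$.
\end{proof}

We can now show that the experiments work as intended, although nothing
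synchronizes them explicitly.

\begin{lemma}\label{lem:experiment}
In late epochs, consider an experiment of scale $n$ whose chain consists of
names of actual adaptives, and a listener $j$ outside the chain. The flips
occur in the order of the chain, after every adaptive has entered the
experiment. They are followed by the recording of $j$, before any adaptive
leaves. Let $\tau_0=0$, and let $\tau_h$ be the tick count of $j$ at the $h$th
flip. Put $g_h=q_{i_hj}$ for $h\le k$ and $g_{k+1}=u_j$. Then
\begin{equation}\label{eq:linear}
n_h=\sum_{l=1}^{h}(\tau_l-\tau_{l-1})\,g_h(y^{l-1}),\qquad 1\le h\le k+1,
\end{equation}
up to $n$ times a negligible error.
\end{lemma}

\begin{proof}
Tick counts after $t$ runs are at most $Bt$, so no adaptive leaves the
experiment while $t<n/(\eps B)$. The values of $\delta$ decrease from epoch to
epoch. Up to that time, therefore, every distribution in force gives each
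action probability at least $c\delta$, where $c>0$ is the smallest entry of any
$\xi_i(v)$. By (F1), every rate $p_i$ is then at least
$(c\delta)^N\max_a p_i(a)$, where $a$ ranges over tables. In late epochs this
is at least $\pi=\delta^{N+1}$.

Put $t_*=\lceil4\eps n/\pi\rceil$. Since $\eps n\ge s=\eps^{-3}$, we have
$t^{2/3}\le\eps t$ for $t\ge t_*$. As $\eps/\pi\to0$, Lemma~\ref{lem:clocks}
gives, for every $i$,
\[
\pi t/2\le T_i(t)\le Bt\qquad\text{when } t_*\le t<n/(\eps B).
\]
After $t_*$ runs every adaptive has thus entered the experiment. At that point
all tick counts and feedback sums are at most $Bt_*$, which is $n$ times a
negligible number.

For $1\le h\le k+1\le N$, any adaptive reaches a given count in $[L^hn,2L^hn]$
in a run numbered between $L^hn/B$ and $5L^hn/\pi$. Since $L\pi\to\infty$,
these ranges are disjoint and increase with $h$. They begin after $t_*$ and end
by run $n\delta^{-O(m)}$, which is less than $n/(\eps B)$. This proves the
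claims about order.

Up to that run, the errors in Lemma~\ref{lem:clocks} are at most
$n^{2/3}\delta^{-O(m)}\le n\eps\delta^{-O(m)}$. Between run $t_*$, the
successive flips, and the recording, the setting is constant. On a stretch with
setting $y$, the increments of $T_i$, $T_j$ and $S_j$ are therefore the number
of runs times $p_i(y)$, $p_j(y)$ and $f_j(y)$, up to $n$ times a negligible
error. All ratios $q_{ij}(y)$ are at most $B/\pi$. To the same accuracy, the
increments of $T_i$ and $S_j$ are thus $q_{ij}(y)$ and $u_j(y)$ times the
increment of $T_j$. Summing over the stretches gives \eqref{eq:linear}. The
first $t_*$ runs, the runs at the ends of the stretches, and the rounding of
thresholds contribute errors of the permitted size.
\end{proof}

\begin{lemma}\label{lem:reports}
In late epochs, every adaptive $j$ finds $C(j)$ correctly and ends the exchange
with exactly the reports of $M(j)$. Their integer entries are correct, and
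their other entries have negligible errors.
\end{lemma}

\begin{proof}
For the empty chain, \eqref{eq:linear} shows that the estimates of $u_j$ have
negligible errors. Whenever a function $u_j$ or $q_{lj}$ is known to this
accuracy, the dependence test is correct. Indeed, by Lemma~\ref{lem:generic}
the true change is at least $\delta^{2N+1}$ if there is a dependence. It is
zero otherwise, and in particular for unused names. Thus $D_1$ is correct.

Suppose that the layers up to $D_k$ are correct, and that the functions
$q_{lj}$ for the layers below $D_k$ have negligible errors. Consider a route
for $i\in D_k$. For $h\ge2$, the function $g_h$ depends only on layers up to
$D_{k+2-h}$. The adaptives $i_1,\dots,i_{h-2}$ lie in higher layers, so
$g_h(y^0)=\dots=g_h(y^{h-2})$. Equation \eqref{eq:linear} becomes
\[
n_h\approx\tau_{h-1}\,g_h(y^{h-2})+(\tau_h-\tau_{h-1})\,g_h(y^{h-1}),
\]
which is \eqref{eq:decode}. For $h=1$ it is \eqref{eq:first}.

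The divisors in \eqref{eq:decode} have size at least $\delta^{2N+1}$ by
Lemma~\ref{lem:generic}. After dividing all counts by $n$, the operands have
size at most $\delta^{-O(m)}$. Hence $j$ obtains $\tau_1/n$ with negligible
error. Since $\pi/B\le q_{ij}(y^0)\le B/\pi$, solving \eqref{eq:first} gives
$q_{ij}(y^0)$ with negligible error when $z=0$. It follows that $D_{k+1}$ is
correct. This induction has fewer than $N$ steps.

In the exchange, the same calculation gives $z$ with negligible error, and this
remains true after rescaling by $2L$. So each round passes the reports held by
members of $C(l)$ to $l$, and $l$ accepts no others. After $m\ge N$ rounds, $j$
holds exactly the reports of $M(j)$. A first copy has been forwarded fewer than
$N$ times, so its errors are still negligible. Clipping has no effect, because
all true entries are smaller than $L/2$ in absolute value.
\end{proof}

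We now state the convergence result. Recall that $\beta$ was used only to
choose the resolutions.

\begin{theorem}\label{thm:main}
Let $\beta:[1,\infty)\to(0,1/3]$ be nonincreasing with limit $0$. In any
faithful program, place an independent copy of the universal adaptive for
$\beta$ at every site. Then almost surely there is an optimal table $a^*$ such
that all but $O(t^{1-\beta(t)})$ of the first $t$ runs read only actions of
$a^*$. The regret is also $O(t^{1-\beta(t)})$ almost surely. The implied
constants may depend on the program and on the random outcome.
\end{theorem}

For example, $\beta(t)=1/\sqrt{9+\ln t}$ gives regret $o(t)$. With this choice
the fraction of runs that follow $a^*$ tends to one, and the average cost
converges to the optimum.

\begin{proof}
For a table $a$, let $\tilde a$ be the profile with entries $\tilde a_j$. The
finitely many values $U(\tilde a)$ are polynomials in $\delta$ of degree at
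most $N$. For small $\delta$ their order is therefore fixed, and any two are
equal or differ by at least $\delta^{N+1}$. Let $a^*$ be the lexicographically
first minimizer for such $\delta$, with adaptives ordered by $\omega_j$.
Letting $\delta\to0$ shows that $a^*$ is optimal.

Consider the decision of $j$ in a late epoch. By Lemma~\ref{lem:reports} it
works with $M=M(j)$. On the grid, the functions $r_l$ and $\rho$ lie between
$\delta^{O(1)}$ and $\delta^{-O(1)}$. The coefficients $\lambda_l$ are
$O(1/\delta)$. Thus $j$ evaluates \eqref{eq:integrate} and
\eqref{eq:extrapolate} with negligible errors.

By Lemma~\ref{lem:integrate}, we may interpret $V$ using any interior profile
$w$ outside $M$. Choose the restriction of $\tilde a^*$. By (F1) and the
definition of the coefficients,
\[
W(a)=\frac{U(\tilde a,w)-U(x^0,w)}{p_j(x^0,w)}
\]
for every table $a$ of $M$. Unequal values of $W$ differ by at least
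$\delta^{N+1}/B$. The tables whose estimates lie within $\delta^m$ of the
smallest are therefore exactly the minimizers of $W$. The restriction of $a^*$
to $M$ is one of them. It is also the first, since substituting an earlier one
into $a^*$ would give an earlier minimizer of $U(\tilde a)$ over all tables.
Hence $j$ chooses $a^*_j$, whatever the previous base actions were.

By Lemma~\ref{lem:experiment}, every adaptive enters every late epoch. Each one
therefore makes only finitely many draws with a base action other than $a^*_j$.
It remains to count the draws that differ from the base action. Once the
resolution has been raised for the first time, the value of $\delta$ at tick
count $\tau$ satisfies
\[
\delta\le\tau^{-\kappa(m)}\le\tau^{-\beta(\sqrt\tau)} .
\]
For $t\ge B$ and $\tau\le Bt$, this is at most $\tau^{-\beta(t)}$. A draw
differs from the base action with conditional probability at most $\delta$. By
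Azuma's inequality, the number of such draws in $t$ runs is almost surely at
most
\[
N\sum_{1\le\tau\le Bt}\tau^{-\beta(t)}+O(t^{2/3})=O(t^{1-\beta(t)}).
\]
Each draw affects at most one run, which proves the first claim.

Every other run costs exactly what $a^*$ costs on the same input. For each of
the finitely many tables $a$, the total cost of $a$ on the first $t$ inputs is
almost surely $tU(a)+O(t^{2/3})$. The regret bound follows.
\end{proof}

The proof lets $m$ grow only to separate the names and to exceed bounds
determined by $N$ and the $K_j$. Suppose that these numbers are known and that
the adaptives are given distinct names in $\{0,\dots,N-1\}$. Then $m$ can be
fixed at a sufficiently large value, and the same proof gives regret
$O(t^{1-\kappa(m)})$.

\section{Limits on the Convergence Rate}
\label{sec:lower}

A single bandit can have logarithmic regret, so the bound of
Theorem~\ref{thm:main} may look weak. However, an improvement may require many
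adaptives to depart from their usual actions in the same run. If each departs
rarely and their clocks have unknown speeds, this may never happen. The next
result applies even to adaptives that differ from one another, know $N$, and
share a random seed.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $1/N<c\le1$. There is a faithful program $Q_0$ with $N$ binary
adaptives that has the following property. Any adaptives whose regret on $Q_0$
is almost surely $O(t^{1-c})$ have linear regret, with positive probability, on
another faithful program with $N$ binary adaptives.
\end{theorem}

\begin{proof}
Put $\Delta=1/(8N)$. For $\theta\in[0,1]^N$, let $Z=1+\sum_j\theta_j$. We
define two programs $Q_\theta$ and $P_\theta$. In both, a run is \emph{solo for
$j$} with probability $\theta_j/Z$ and \emph{joint} with probability $1/Z$. A
solo run reads only $a_j$, and its cost and feedback are $1/2+\Delta a_j$. A
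joint run reads all actions, costs $w+\Delta\sum_ja_j$, and gives feedback
$w+\Delta a_j$ to each $j$.

Call a joint run a \emph{hit} if all actions are $1$. In $Q_\theta$ we always
have $w=1/2$. In $P_\theta$ we have $w=0$ on a hit and $w=1/2$ otherwise. The
rates are constant, and the part of the cost not charged to $j$ does not
involve $a_j$. Both programs are therefore faithful. In $P_\theta$, the
all-ones table has expected cost at most $1/2-1/(4Z)$.

In $Q_\theta$ the feedback to $j$ is always $1/2+\Delta a_j$. Its sequence of
actions, indexed by its own tick count, is thus determined by the seeds and is
the same for every $\theta$. In $Q_0$ all runs are joint, and the regret is
$\Delta$ times the number of ones played. By assumption, almost surely each of
the sequences has $O(t^{1-c})$ ones among its first $t$ entries. Condition on
such seeds.

Now draw $\theta$ uniformly from $[0,1]^N$. Generate the runs of $Q_\theta$ by
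independent Poisson processes, with rate $1$ for joint runs and rate $\theta_j$
for solo runs of $j$. Let $G_k$ be the arrival time of the $k$th joint run.
Except with exponentially small probability, $k/2\le G_k\le2k$. Given $G_k$,
and averaging over $\theta$, the numbers of earlier solo runs are independent
across $j$. Each takes any particular value $v$ with probability
\[
\int_0^1e^{-\theta_jG_k}\frac{(\theta_jG_k)^v}{v!}\,d\theta_j\le\frac1{G_k}.
\]
When $G_k\le2k$, each exceeds $4k$ with exponentially small probability. The
tick count of $j$ at the $k$th joint run is $k-1+v$, and only $O(k^{1-c})$ of
the counts below $5k$ carry action $1$. Hence this run is a hit with
probability $O(k^{-cN})$. Since $cN>1$, there are almost surely only finitely
many hits. By Fubini's theorem we can fix $\theta$, with all entries positive,
for which this holds almost surely over seeds and inputs.

Consequently there is a vector of tick counts from which, with positive
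probability over the seeds and the subsequent inputs, no hit ever occurs. With
positive probability the initial runs lead to this vector by solo runs alone,
and that event is independent of the seeds and the subsequent inputs. So with
positive probability $Q_\theta$ has no hit at all. On this event $P_\theta$,
with the same seeds and inputs, behaves identically to $Q_\theta$. Every run
then costs at least $1/2$, and the regret in $P_\theta$ is at least $t/(4Z)$.
\end{proof}

Taking $N>1/c$ shows that no adaptive can achieve regret $O(t^{1-c})$ on all
faithful programs, for any fixed $c>0$. The requirement $\beta(t)\to0$ in
Theorem~\ref{thm:main} is therefore necessary.

\section{Related Work}
\label{sec:related}

The model of adaptives and the general convergence problem come from
\cite{BEFP}. For the restricted programs treated there, the principled adaptive
has an explicit finite bound on the number of suboptimal runs, which
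Theorem~\ref{thm:main} does not provide. That paper also conjectures that
contextual bandits converge on its restricted class. This is a question about
one particular learner, and we do not address it.

Several convergence results place a learner at each state of a Markov model.
Wheeler and Narendra \cite{WN} use one automaton per state and supply it with
global time and cumulative reward. Shah, Xie and Xu \cite{SXX} and Dong, Wang
and Ross \cite{DWR} analyze upper confidence rules in search trees and episodic
decision processes. The Markov property plays the role of call-invariance in
these results. Kao, Wei and Subramanian \cite{KWS} and Hou \cite{Hou} obtain
much better rates than ours for hierarchies of bandits, where a learner knows
the decisions above it. Without such structure, distributed policy gradient
methods \cite{PKMK} seek local optima.

In game theory, rules that use only a player's own actions and payoffs go back
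at least to regret testing \cite{FY}, and are often called completely
uncoupled. The closest results to ours are due to Marden, Young, Arslan and
Shamma \cite{MYAS}, whose rules reach optima of common-payoff games with high
probability, and to Marden, Young and Pao \cite{MYP}, whose rule makes welfare
maximizers stochastically stable in interdependent games. In those models every
player receives a payoff in every period. In a program, the choices of the
players determine who receives a payoff. As Section~\ref{sec:example} shows,
the observed payoffs then need not rank tables correctly, even when all
participants in a run receive the same number.

Several of our ingredients have precedents. Signaling through payoffs is used
in completely uncoupled dynamics \cite{Bab} and in multiplayer bandits
\cite{BP}. Conveying information by the timing of events is the subject of
timing channels \cite{AV}. The invariance in Lemma~\ref{lem:integrate} is
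utility independence in the sense of Keeney and Raiffa \cite{KR}. The example
of Section~\ref{sec:example} has the arithmetic of the Sleeping Beauty problem
\cite{PR,Elga}. What we add is the recovery of the objective from relative
rates, together with the proof that each adaptive can obtain all the rates it
needs without any assumption of connectivity.

\section{Conclusions and Future Work}
\label{sec:concl}

We have shown that independent copies of one adaptive optimize every faithful
program with finitely many choices, bounded costs, and independent, identically
distributed inputs. With whole-run feedback, this requires no descending
contexts, no call-invariance, and no additive costs. A guarantee of this
generality permits any prescribed regret bound $t^{1-o(1)}$ and no fixed
exponent below one.

Two questions remain. For named adaptives with known $N$ and known action sets,
the best exponent is below one and at least $1-1/N$, and we do not know its
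value. It would also be useful to identify classes of programs, wider than the
call-invariant ones, on which local adaptives converge quickly. Some
restriction is to be expected, since finding an optimal table includes maximum
satisfiability as a special case.

\end{document}
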